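# A CONTRACTION PROOF OF QUADRATIC CONVERGENCE OF THE SQP METHOD FOR MIXED-CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griesse, Metla and Rösch proved that the SQP method converges locally quadratically for semilinear elliptic boundary control problems with nonlinear mixed control-state constraints. The constraints are assumed to increase uniformly in the control and to have disjoint almost-active sets. A nonresonance condition and a strong second-order condition are also required. A short proof of their theorem is given, in the same norms and with no additional hypothesis. It identifies each SQP step with the fixed point of a contraction in an equivalent norm on $L^\infty$.

## 1. INTRODUCTION

The subject of this note is the boundary control problem

$$\text{Minimize } J(y,u):=\int_\Omega \phi(\xi,y)\,d\xi+\int_\Gamma\psi(\xi,y,u)\,ds \tag{P}$$

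in which the control $u\in L^\infty(\Gamma)$ and the state $y$ are coupled by

$$Ay+d(\xi,y)=f\ \text{ in }\Omega,\qquad \partial_n y+b(\xi,y)=u\ \text{ on }\Gamma=\partial\Omega \tag{1.1}$$

and restricted by

$$g_i(\xi,y,u)\le 0\ \text{ a.e. on }\Gamma,\qquad i=1,\dots,s. \tag{1.2}$$

Griesse, Metla and Rösch [5, Theorem 4.9] showed that sequential quadratic programming (SQP) converges quadratically near a local solution of (P). Besides smoothness and ellipticity, their main hypotheses are $g_{i,u}\ge m>0$, separation of the almost-active sets, unique solvability of an associated Robin problem, and a strong second-order condition. We reprove this result as Theorem 4.5. Section 2 fixes the setting, Section 3 constructs the multipliers, and Section 4 contains the convergence proof.

The difficulty is that the problem is smooth in $L^\infty$, whereas its Hessian is coercive only in $L^2$. The proof in [5], which extends [6], proceeds as follows. Multipliers are found among the finitely additive measures, and are shown to be bounded functions by a Yosida–Hewitt decomposition and a bootstrap. An auxiliary quadratic program is then shown to be feasible, solvable and Lipschitz stable in $L^2$. A projection formula and a second bootstrap carry this stability to $L^\infty$. The outcome is strong regularity in the sense of Robinson [12], to which the theory of Newton's method for generalized equations [1, 6] is applied.

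More recent work treats different problems. Casas and Mateos [2] consider box constraints under a no-gap second-order condition and strict complementarity, and they too pass from $L^2$ to $L^\infty$ by bootstrapping. Feng and Zhang [4] use Riccati equations for unconstrained control of ordinary differential equations.

We solve the SQP subproblem directly in $L^\infty$. With the value $v$ of the constraint as the unknown, the reduced Hessian $H$ is a multiplication operator plus a smoothing operator. The key observation, Lemma 4.4, is that for small $t$ and large $M$ the operator $I-tH$ is a strict contraction in the norm

$$\max\{\|v\|_{L^\infty(\Gamma)},\ M\|v\|_{L^2(\Gamma)}\}.$$

Pointwise truncation is nonexpansive in this norm, and a strict contraction remains one under small perturbations. One application of Banach's fixed point theorem therefore gives existence, uniqueness and the error estimate for the SQP step. No variational problem in $L^2$, bootstrap, finitely additive measure or theorem on generalized equations is needed. Beyond textbook functional analysis, we quote only the $W^{1,q}$ solvability of the linear Neumann problem, which [5] also uses.

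Several ingredients are borrowed. Discarding each constraint away from its almost-active set is Malanowski's idea [9], and the Robin operator in (A6) comes from [5]. Taking the value of a mixed constraint as a new control is familiar from [10, 11]. The projected fixed point iteration is the classical one of Lions and Stampacchia [8], and its behavior in $L^2$ and $L^\infty$ for control problems was studied by Tian and Dunn [13]. Tuning a weight in a norm to turn two estimates into one contraction is a known device in ergodic theory, see [7]. The contribution here is Lemma 4.4 and its use in place of the stability theory described above.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^{1,1}$ domain, and fix $q\in(N,\infty)$. In [5], $N\in\{2,3\}$ and $q$ is called $\bar p$. A prime on an exponent denotes its conjugate. We write $\|\cdot\|_\rho$ for the norm of $L^\rho(\Gamma)$, and $(\cdot,\cdot)_\Omega$, $(\cdot,\cdot)_\Gamma$ for integrals of products. Open balls in a space $V$ are written $B_r^V(\cdot)$, and $C$ is a generic constant. The argument $\xi$ is usually suppressed.

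The assumptions are labeled as in [5], and each follows from its namesake there. The Slater condition (A5) of [5] is not used.

**Assumption.**

**(A1)** *The operator $A$ and the conormal derivative $\partial_n$ belong to the form*
$$a[y,\eta]=(A_0\nabla y,\nabla\eta)_\Omega+(cy,\eta)_\Omega .$$
*Here $A_0$ is symmetric, Lipschitz and uniformly elliptic, $c\in L^\infty(\Omega)$, and $a$ is coercive on $H^1(\Omega)$. Further, $f\in L^N(\Omega)$.*

**(A2), (A3)** *The functions $d,b,\phi,\psi,g_i$ are measurable in $\xi$ and $C^2$ in the other variables. Uniformly in $\xi$, their derivatives of orders $0,1,2$ are bounded at the origin, and their second derivatives are Lipschitz on bounded sets. Also $d_y\ge0$ and $b_y\ge0$.*

**(A4)** *For some $m>0$ we have $g_{i,u}\ge m$, $i=1,\dots,s$.*

We use the spaces

$$Y=W^{1,q}(\Omega),\quad \widehat Y=W^{1,q'}(\Omega)^*,\quad U=L^\infty(\Gamma),\quad X=Y\times U,\quad \widehat X=\widehat Y\times U,$$

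with sum norms on products. Note that $Y\hookrightarrow C(\overline\Omega)$. Since $Y\subset W^{1,q'}(\Omega)$, there is a natural pairing $\langle\cdot,\cdot\rangle$ of $\widehat X$ with $X$, given by $(\cdot,\cdot)_\Gamma$ in the second component. A function $z\in L^\rho(\Gamma)$ is also regarded as the element $(z,\cdot)_\Gamma$ of $W^{1,\rho'}(\Omega)^*$.

For $x=(y,u)\in X$, the weak form of (1.1) is $E(x)=0$, where

$$E(x)=a[y,\cdot]+(d(y)-f,\cdot)_\Omega+(b(y)-u,\cdot)_\Gamma\in\widehat Y .$$

Its derivative is $E'(\bar x)x=\mathcal A(\bar y)y-u$, with

$$\mathcal A(\bar y)y=a[y,\cdot]+(d_y(\bar y)y,\cdot)_\Omega+(b_y(\bar y)y,\cdot)_\Gamma .$$

The operator $\mathcal A(\bar y)$ is symmetric and coercive on $H^1(\Omega)$.

Call a map $C^{1,1}$ if it has a Fréchet derivative that is Lipschitz on bounded sets. By Taylor's formula, the functions in (A2), (A3) and their first derivatives generate $C^{1,1}$ superposition operators on $L^\infty$. This property is preserved by sums, pointwise products and composition with bounded linear maps.

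**Lemma 2.1.** *Assume (A1), (A2). Let $\bar y\in Y$ and $\kappa\in U$, and let $Dy=\mathcal A(\bar y)y+(\kappa y,\cdot)_\Gamma$ be injective on $H^1(\Omega)$. Then $D:W^{1,\rho}(\Omega)\to W^{1,\rho'}(\Omega)^*$ is an isomorphism for $2\le\rho<\infty$.*

*Proof.* On a bounded $C^1$ domain, with $A_0$ uniformly continuous and uniformly elliptic, the map $y\mapsto(A_0\nabla y,\nabla\cdot)_\Omega+(y,\cdot)_\Omega$ is an isomorphism between these spaces [3, Theorem 2.8]. The operator $D$ differs from it by a compact operator, because the embedding into $L^\rho(\Omega)$ and the trace into $L^\rho(\Gamma)$ are compact. Since $W^{1,\rho}(\Omega)\subset H^1(\Omega)$, $D$ is injective, and the Fredholm alternative applies. $\square$

## 3. NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS

A point $x\in X$ is *admissible* if it satisfies $E(x)=0$ and (1.2). Throughout, $x^*=(y^*,u^*)$ is a *local solution*: it is admissible, and minimizes $J$ among the admissible points close to it in $L^\infty(\Omega)\times L^\infty(\Gamma)$. Put $\mathcal A_*=\mathcal A(y^*)$.

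For $w=(x,p,\mu_1,\dots,\mu_s)$ in $W:=X\times Y\times U^s$, the Lagrangian is

$$\mathcal L(w)=J(x)+\langle E(x),p\rangle+\sum_i(g_i(x),\mu_i)_\Gamma .$$

Its $x$-derivative is represented by

$$\mathcal L_x(w)=J'(x)+\Big(\mathcal A(y)p+\sum_i g_{i,y}(x)\mu_i,\ -p+\sum_i g_{i,u}(x)\mu_i\Big)\in\widehat X,$$

where $J'(x)=\big((\phi_y(y),\cdot)_\Omega+\psi_y(x),\ \psi_u(x)\big)$. The optimality system reads

$$\mathcal L_x(w)=0,\qquad E(x)=0,\qquad 0\le\mu_i\perp g_i(x)\le0\quad(i=1,\dots,s). \tag{3.1}$$

Here $\perp$ means that the product vanishes, and all pointwise relations hold almost everywhere.

Given $\sigma_1,\dots,\sigma_s>0$, let $S_i=\{\xi\in\Gamma:-\sigma_i\le g_i(x^*)\le0\}$, with characteristic function $\chi_i$. Set

$$\kappa=\sum_i\chi_i\,\frac{g_{i,y}(x^*)}{g_{i,u}(x^*)},\qquad Dy=\mathcal A_*y+(\kappa y,\cdot)_\Gamma .$$

**Assumption.**

**(A6)** *For some choice of the $\sigma_i$, the sets $S_i$ are pairwise disjoint and $D$ is injective on $H^1(\Omega)$.*

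It is convenient to have the sets $S_i$ cover $\Gamma$. To this end, append the dummy constraint $u-u^*-1\le0$ and assign to it the set $\Gamma\setminus\bigcup_iS_i$. This preserves (A3) and (A4), with $\min\{m,1\}$ in place of $m$, and changes neither $\kappa$ nor $\mathcal L_{xx}$.

The new constraint is affine, so it equals its own linearization. It is strictly inactive when $\|u-u^*\|_\infty<1$. In that region, the solutions of (3.1) and of its linearizations in Section 4 merely acquire an additional zero multiplier. Local statements may therefore be proved for the enlarged problem. Writing $s$ again for the number of constraints, we have, for some $\sigma>0$,

$$S_1,\dots,S_s\ \text{ partition }\Gamma,\qquad g_i(x^*)\le-\sigma\ \text{ on }\Gamma\setminus S_i . \tag{3.2}$$

Now glue the constraints into $g=\sum_i\chi_ig_i$. Let $v^*=g(x^*)$, and let $g_y,g_u$ denote the derivatives of $g$ at $x^*$. Thus $g_u\ge m$ and $g_y=\kappa g_u$. The derivative of $(E,g):X\to\widehat X$ at $x^*$ and its transpose are

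$$\Lambda(y,u)=(\mathcal A_*y-u,\ g_yy+g_uu),\qquad \Lambda^\top(p,\mu)=(\mathcal A_*p+g_y\mu,\ -p+g_u\mu).$$

They satisfy $\langle\Lambda x,(p,\mu)\rangle=\langle\Lambda^\top(p,\mu),x\rangle$. Eliminating $u$ and $\mu$ gives

$$\begin{aligned}
\Lambda(y,u)=(\zeta_1,\zeta_2)&\iff Dy=\zeta_1+\zeta_2/g_u,\quad u=\zeta_2/g_u-\kappa y,\\
\Lambda^\top(p,\mu)=(\zeta_1,\zeta_2)&\iff Dp=\zeta_1-\kappa\zeta_2,\quad \mu=(\zeta_2+p)/g_u .
\end{aligned} \tag{3.3}$$

By Lemma 2.1, both $\Lambda$ and $\Lambda^\top$ are isomorphisms from $X$ onto $\widehat X$.

**Proposition 3.1.** *Assume (A1)–(A4) and (A6). Exactly one solution $w^*\in W$ of (3.1) has first component $x^*$. Its multipliers are $\mu_i^*=\chi_i\mu^*$, where $\mu^*\in U$ and $0\le\mu^*\perp v^*\le0$.*

*Proof.* By (3.2), complementarity forces $\mu_i=\chi_i\mu$ for some $\mu\in U$. The equation $\mathcal L_x=0$ then becomes $\Lambda^\top(p,\mu)=-J'(x^*)$, which has exactly one solution $(p^*,\mu^*)\in X$. It remains to check that $\mu^*\ge0$ and $\mu^*v^*=0$.

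Let $v\in U$ with $v\le0$. The inverse function theorem provides a $C^1$ curve $x(\tau)$ with

$$x(0)=x^*,\qquad E(x(\tau))=0,\qquad g(x(\tau))=v^*+\tau(v-v^*).$$

By (3.2), $x(\tau)$ is admissible for small $\tau\ge0$. Hence

$$0\le\langle J'(x^*),x'(0)\rangle=-\langle\Lambda x'(0),(p^*,\mu^*)\rangle=(v^*-v,\mu^*)_\Gamma .$$

Taking $v=v^*-\chi_\omega$ for measurable $\omega\subset\Gamma$ gives $\mu^*\ge0$. Taking $v=0$ then gives $\mu^*v^*=0$. $\square$

The last hypothesis is the second-order sufficient condition of [5].

**Assumption.**

**(A7)** *For some $\alpha>0$, every $x=(y,u)\in X$ with $\mathcal A_*y=u$ satisfies*
$$\mathcal L_{xx}(w^*)(x,x)\ge\alpha\big(\|y\|_{L^2(\Omega)}^2+\|u\|_2^2\big).$$

We have $\mathcal L_{xx}(w^*)(x,x)=\langle Qx,x\rangle$, where $Q:X\to\widehat X$ is the $x$-derivative of $\mathcal L_x$ at $w^*$. It has the form

$$Qx=\big((Q_0y,\cdot)_\Omega+Q_{yy}y+Q_{yu}u,\ \ Q_{yu}y+Q_{uu}u\big) \tag{3.4}$$

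with coefficients $Q_0\in L^\infty(\Omega)$ and $Q_{yy},Q_{yu},Q_{uu}\in U$.

## 4. CONVERGENCE ANALYSIS

Assumptions (A1)–(A4), (A6) and (A7) are in force throughout this section. Let $Z=\widehat X\times\widehat Y\times U^s$, with elements $z=(z_{\mathcal L},z_E,z_1,\dots,z_s)$. Define

$$\begin{aligned}
F(w)&=\big(\mathcal L_x(w),E(x),g_1(x),\dots,g_s(x)\big),\\
\mathcal N(w)&=\{(0,0,z_1,\dots,z_s)\in Z:\ 0\le\mu_i\perp z_i\ge0\text{ for all }i\}.
\end{aligned}$$

The sign of $\mathcal N$ is chosen so that (3.1) reads $0\in F(w)+\mathcal N(w)$. The SQP method obtains $w^{k+1}$ from $w^k$ by solving

$$0\in F(w^k)+F'(w^k)(w-w^k)+\mathcal N(w). \tag{4.1}$$

Written out, (4.1) is the optimality system of

$$\begin{aligned}
&\text{Minimize }\ \langle J'(x^k),x-x^k\rangle+\tfrac12\mathcal L_{xx}(w^k)(x-x^k,x-x^k)\ \text{ over }x\in X\\
&\text{subject to }\ E(x^k)+E'(x^k)(x-x^k)=0,\quad g_i(x^k)+g_{i,x}(x^k)(x-x^k)\le0 .
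\end{aligned} \tag{QP$_k$}$$

Near $x^*$, the $i$-th complementarity condition on $\Gamma\setminus S_i$ says only that $\mu_i=0$. We build this into $F$ by setting

$$G(w)=\Big(\mathcal L_x(w),\ E(x),\ \big(\chi_ig_i(x)+(1-\chi_i)\mu_i\big)_{i=1}^s\Big).$$

Define also $\iota:U\to Z$ and $\pi:W\to U$ by

$$\iota v=(0,0,\chi_1v,\dots,\chi_sv),\qquad \pi w=\sum_i\chi_i\mu_i .$$

Then $G(w^*)=\iota v^*$ and $\pi w^*=\mu^*$. The map $G:W\to Z$ is $C^{1,1}$, so the remainder $R(\tilde w)=G(w^*)-G(\tilde w)-G'(\tilde w)(w^*-\tilde w)$ satisfies

$$\|R(\tilde w)\|_Z\le C_R\|\tilde w-w^*\|_W^2\qquad\text{for }\tilde w\in B_1^W(w^*). \tag{4.2}$$

For $\tilde w\in W$ and $z\in Z$, consider the following system in the unknowns $(w,v)\in W\times U$:

$$G'(\tilde w)(w-w^*)=\iota(v-v^*)+z,\qquad 0\le\pi w\perp v\le0 . \tag{4.3}$$

The next lemma identifies the SQP step with an instance of (4.3). The perturbation $\delta$ is needed only for Corollary 4.6.

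**Lemma 4.1.** *There is $\varepsilon\in(0,1]$ with the following property. Let $w,\tilde w\in W$ have first components $x,\tilde x\in B_\varepsilon^X(x^*)$, and let $\delta\in B_\varepsilon^Z(0)$. Then*

$$\delta\in F(\tilde w)+F'(\tilde w)(w-\tilde w)+\mathcal N(w) \tag{4.4}$$

*holds if and only if, for some $v\in U$, the pair $(w,v)$ solves (4.3) with $z=R(\tilde w)+P\delta$. Here $P\delta=(\delta_{\mathcal L},\delta_E,\chi_1\delta_1,\dots,\chi_s\delta_s)$.*

*Proof.* For this $z$, the equation in (4.3) reads $G(\tilde w)+G'(\tilde w)(w-\tilde w)=\iota v+P\delta$. Its first two components agree with those of (4.4). Put $\ell_i=g_i(\tilde x)+g_{i,x}(\tilde x)(x-\tilde x)-\delta_i$. The rest of (4.3) says that $v=\sum_i\chi_i\ell_i$ and

$$0\le\mu_i\perp\ell_i\le0\ \text{ on }S_i,\qquad \mu_i=0\ \text{ on }\Gamma\setminus S_i .$$

The rest of (4.4) says that $0\le\mu_i\perp\ell_i\le0$ on $\Gamma$. For small $\varepsilon$, (3.2) gives $\ell_i<0$ on $\Gamma\setminus S_i$, so the two conditions coincide. $\square$

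**Proposition 4.2.** *There are $r_0,L>0$ such that (4.3) has exactly one solution $(w_z,v_z)\in W\times U$ for every $\tilde w\in B_{r_0}^W(w^*)$ and $z\in Z$. For $z=0$ the solution is $(w^*,v^*)$. For fixed $\tilde w$,*

$$\|w_z-w_{z'}\|_W\le L\|z-z'\|_Z\qquad\text{for all }z,z'\in Z .$$

The proof has three steps.

- We invert $G'(w^*)$, which leaves $v$ as the only unknown, and estimate the resulting reduced Hessian $H$.
- We choose a norm on $U$ in which $I-tH$ is a contraction.
- We write the complementarity condition as a fixed point equation and solve it in that norm.

**Lemma 4.3.** *The operator $G'(w^*):W\to Z$ is an isomorphism. Let $H=-\pi\,G'(w^*)^{-1}\iota$. There are $h\in U$ and constants $0<\gamma\le K$ such that $\|h\|_\infty\le K$ and, for all $v\in U$,*

$$(Hv,v)_\Gamma\ge\gamma\|v\|_2^2,\qquad \|Hv\|_2\le K\|v\|_2,\qquad \|Hv-hv\|_\infty\le K\|v\|_q . \tag{4.5}$$

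*Proof.* Write $\mu=\pi w$. The equation $G'(w^*)w=z$ prescribes $\mu_i=z_i$ on $\Gamma\setminus S_i$. What remains is the triangular system

$$\Lambda x=\Big(z_E,\sum_i\chi_iz_i\Big),\qquad \Lambda^\top(p,\mu)=z_{\mathcal L}-Qx-\sum_i(1-\chi_i)z_i\,g_{i,x}(x^*).$$

Since $\Lambda$ and $\Lambda^\top$ are isomorphisms, so is $G'(w^*)$.

For $z=\iota v$, we have $\Lambda x=(0,v)$, $\Lambda^\top(p,\mu)=-Qx$ and $Hv=-\mu$. In particular $\mathcal A_*y=u$, and (A7) yields

$$(Hv,v)_\Gamma=-\langle\Lambda x,(p,\mu)\rangle=\langle Qx,x\rangle\ge\alpha\|u\|_2^2 .$$

Coercivity of $\mathcal A_*$ gives $\|y\|_{H^1(\Omega)}\le C\|u\|_2$. Hence $\|v\|_2=\|g_yy+g_uu\|_2\le C\|u\|_2$, which proves the first inequality.

Next let $\rho\in\{2,q\}$. Using (3.3), (3.4) and Lemma 2.1 to estimate $y$, $u$ and $p$ in this order, we obtain

$$\|y\|_{W^{1,\rho}(\Omega)}+\|u\|_\rho+\|p\|_{W^{1,\rho}(\Omega)}\le C\|v\|_\rho .$$

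The formulas for $\mu$ and $u$ in (3.3) give

$$Hv=hv+\frac{(Q_{yu}-\kappa Q_{uu})\,y-p}{g_u},\qquad h:=\frac{Q_{uu}}{g_u^2}.$$

The second inequality follows from the case $\rho=2$ and the trace theorem. The third follows from the case $\rho=q$ and $Y\hookrightarrow C(\overline\Omega)$. $\square$

**Lemma 4.4.** *With $H,\gamma,K$ as in Lemma 4.3, set $t=\gamma/K^2$, $M=(2K/\gamma)^{q/2}$ and*

$$\|v\|_\bullet=\max\{\|v\|_\infty,\ M\|v\|_2\}.$$

*Then $\|v-tHv\|_\bullet\le(1-t\gamma/2)\,\|v\|_\bullet$ for all $v\in U$.*

*Proof.* Inserting $v=\chi_\omega$ in (4.5) gives

$$\gamma|\omega|\le\int_\omega h\,ds+K|\omega|^{1+1/q}.$$

Every subset of $\Gamma$ of positive measure contains sets $\omega$ of arbitrarily small positive measure. Hence $h\ge\gamma$, which is the usual Legendre–Clebsch condition. Since $th\le\gamma/K\le1$, we get $0\le1-th\le1-t\gamma$.

Now let $\|v\|_\bullet\le1$. Then $\|v\|_q^q\le\|v\|_2^2\le M^{-2}$, so $K\|v\|_q\le\gamma/2$. By (4.5),

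$$\|v-tHv\|_\infty\le\|(1-th)v\|_\infty+tK\|v\|_q\le1-t\gamma/2$$

and

$$M^2\|v-tHv\|_2^2\le1-2t\gamma+t^2K^2=1-t\gamma\le(1-t\gamma/2)^2 .\qquad\square$$

*Proof of Proposition 4.2.* The norm $\|\cdot\|_\bullet$ is equivalent to $\|\cdot\|_\infty$. It is also monotone: $|v|\le|v'|$ implies $\|v\|_\bullet\le\|v'\|_\bullet$.

Since $G'$ and operator inversion are continuous, Lemmas 4.3 and 4.4 provide $r_0>0$ with the following property. For $\tilde w\in B_{r_0}^W(w^*)$, the inverse $G'(\tilde w)^{-1}$ exists and is uniformly bounded, and $\tilde H=-\pi\,G'(\tilde w)^{-1}\iota$ satisfies

$$\|v-t\tilde Hv\|_\bullet\le\theta\|v\|_\bullet,\qquad\theta:=1-t\gamma/4<1 .$$

The equation in (4.3) thus means

$$w=w(v,z):=w^*+G'(\tilde w)^{-1}\big(\iota(v-v^*)+z\big). \tag{4.6}$$

The complementarity condition means $\min\{-v,\,t\pi w\}=0$, that is,

$$v=T_z(v):=\min\{0,\ v+t\,\pi w(v,z)\}.$$

The function $\min\{0,\cdot\}$ is $1$-Lipschitz on $\mathbb R$ and the norm is monotone. Therefore

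$$\begin{aligned}
\|T_z(v)-T_{z'}(v')\|_\bullet&\le\big\|(I-t\tilde H)(v-v')+t\,\pi G'(\tilde w)^{-1}(z-z')\big\|_\bullet\\
&\le\theta\|v-v'\|_\bullet+C\|z-z'\|_Z ,
\end{aligned}$$

with $C$ independent of $\tilde w$. By Banach's theorem, $T_z$ has exactly one fixed point $v_z\in U$, and

$$\|v_z-v_{z'}\|_\bullet\le\frac{C}{1-\theta}\,\|z-z'\|_Z .$$

Formula (4.6) transfers this estimate to $w_z$. Finally, $(w^*,v^*)$ solves (4.3) with $z=0$ by Proposition 3.1. $\square$

The main theorem of [5] now follows.

**Theorem 4.5.** *Let $x^*$ be a local solution of (P), assume (A1)–(A4), (A6) and (A7), and let $w^*$ be as in Proposition 3.1. There are $r,C_{SQP}>0$ with $C_{SQP}\,r\le\frac12$ such that, whenever $w^k\in B_r^W(w^*)$, the inclusion (4.1) has exactly one solution $w^{k+1}$ in $B_r^W(w^*)$, and*

$$\|w^{k+1}-w^*\|_W\le C_{SQP}\,\|w^k-w^*\|_W^2 .$$

*Thus, from every $w^0\in B_r^W(w^*)$, the SQP sequence is well defined in this ball and converges quadratically to $w^*$.*

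*Proof.* Put $C_{SQP}=LC_R$ and $r=\min\{\varepsilon,\,r_0,\,1/(2C_{SQP})\}$. Let $w^{k+1}$ be given by Proposition 4.2 for $\tilde w=w^k$ and $z=R(w^k)$. Comparing with $z'=0$ and using (4.2), we find

$$\|w^{k+1}-w^*\|_W\le L\|R(w^k)\|_Z\le C_{SQP}\|w^k-w^*\|_W^2\le\tfrac12\|w^k-w^*\|_W .$$

So $w^{k+1}\in B_r^W(w^*)$. In this ball, (4.1) and (4.3) have the same solutions $w$, by Lemma 4.1 with $\delta=0$. $\square$

Two companion results, [5, Proposition 4.3] and [5, Corollary 4.10], were not needed above. They follow from the same proposition.

**Corollary 4.6 (strong regularity).** *Under the hypotheses of Theorem 4.5, let $\tilde w=w^*$ and $\|\delta\|_Z<\varepsilon/(1+L)$. Then (4.4) has exactly one solution in $B_\varepsilon^W(w^*)$, and this solution is $L$-Lipschitz in $\delta$.*

*Proof.* We have $R(w^*)=0$ and $\|P\|\le1$. The solution of (4.3) with $z=P\delta$ is therefore $L$-Lipschitz in $\delta$ and lies in $B_\varepsilon^W(w^*)$. Apply Lemma 4.1. $\square$

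**Corollary 4.7.** *Under the hypotheses of Theorem 4.5, and after decreasing $r$ if necessary, $x^{k+1}$ is the only global minimizer of $(\mathrm{QP}_k)$, posed without the dummy constraint. Its adjoint state and multipliers are unique in $Y\times U^s$.*

*Proof.* Consider the quadratic form

$$u\mapsto\mathcal L_{xx}(\tilde w)(x,x),\qquad x=(\mathcal A(\tilde y)^{-1}u,\,u).$$

The coefficients of $\mathcal L_{xx}(\tilde w)$ and $\mathcal A(\tilde y)$ depend continuously on $\tilde w$ in $L^\infty$. So this form depends continuously on $\tilde w$ in the norm of bounded forms on $L^2(\Gamma)$. For $u\in U$ we have $x\in X$, by Lemma 2.1 with $\kappa=0$. By (A7), the form is therefore at least $\frac\alpha2\|u\|_2^2$ on $U$ when $\tilde w$ is near $w^*$.

Hence, for small $r$, the objective of $(\mathrm{QP}_k)$ is strictly convex on the solutions of the linearized state equation. All constraints are affine, and $w^{k+1}$ satisfies the optimality system. It follows that $x^{k+1}$ is the unique global minimizer.

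Any adjoint state and multipliers for $x^{k+1}$, extended by a zero dummy multiplier, yield a solution of (4.3) with $\tilde w=w^k$ and $z=R(w^k)$. Indeed, Lemma 4.1 restricts only the first component of $w$. By Proposition 4.2 this solution is unique. $\square$
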